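# FedPAQ Revisited: A Short Convergence Proof from the Mean and Variance of One Local Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPAQ is a federated learning method that combines local SGD steps, sampling of devices and quantized uploads. Reisizadeh et al. (2020) analyze it for strongly convex and for non-convex losses by a chain of nine lemmas. We give a short proof of both theorems, with weaker conditions on the parameters and smaller constants. Given the current model, the server averages independent copies of one random vector, so the analysis reduces to the mean and variance of a single SGD run. The variance obeys a one-line recursion. For strongly convex losses, the mean obeys a deterministic descent inequality whose negative term cancels the gradient-dependent part of the quantization error.

## 1 Introduction

Federated learning trains a shared model on devices that keep their own data and reach a server over slow links. The FedPAQ method of Reisizadeh et al. (2020) saves communication by letting only $r$ of the $n$ devices work in each round. Each of them takes $\tau$ SGD steps and then uploads a quantized update. After $T$ iterations, the method has error $O(1/T)$ for strongly convex losses and mean squared gradient $O(1/\sqrt T)$ for non-convex losses. Two difficulties account for most of the original proofs:

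(1) **Several sources of noise.** Stochastic gradients, device sampling and quantization each receive separate estimates, once for each class of losses.

(2) **Dependence within a local run.** Later gradients depend on earlier noise. A local update is therefore biased, and its length, which determines the quantization error, is awkward to bound.

**Contributions.** We prove both theorems at full strength, for the same algorithm, stepsizes and error criteria. The argument has three parts:

(1) The messages in a round are i.i.d. Device sampling thus divides the variance of one message by $r$ and needs no estimate of its own.

(2) We center a local run at its own expectation. One variance then controls the gradient noise, the drift between devices and the random part of the update length.

(3) In the strongly convex case, we run the descent argument on the expected iterate, which is deterministic. One covariance identity accounts for the bias.

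The only outside facts used are two textbook inequalities for smooth functions.

**Related Work.** Local SGD is usually analyzed through the virtual average of the local models, as in Stich (2019) and Wang and Joshi (2018). Khaled et al. (2020) and Woodworth et al. (2020) sharpened this approach for convex losses without quantization. Our Lemma 1(a) is the single-run form of their bound on the spread of the local models.

With quantization, the closest work is Haddadpour et al. (2021). They add a server stepsize to FedPAQ and improve its complexity bounds. Their analysis leaves out device sampling and treats strong convexity through the Polyak–Łojasiewicz inequality. Khaled et al. (2025) study a server stepsize under a condition similar to the one in our Lemma 2. They handle the correlation between gradients and noise in a separate lemma that uses the gradient descent path.

The idea that averaging independent runs keeps their bias and divides their variance comes from one-shot averaging (Zinkevich et al., 2010; Zhang et al., 2013). Glasgow et al. (2022) study the expected SGD iterate and bound its distance from gradient descent. Wang et al. (2022) work with the expected update of a round, and Tovmasyan et al. (2026) bound the variance of the server model in SCAFFOLD. What we add is a descent inequality for the expected iterate itself, paired with a variance bound whose gradient term it cancels.

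## 2 Federated Learning Setup

We work in the i.i.d. setting of Reisizadeh et al. (2020). All $n$ nodes sample from one distribution $\mathcal P$, so they share the objective

$$
f(x)=\mathbb E_{\xi\sim\mathcal P}[\ell(x,\xi)],\qquad x\in\mathbb R^p .
$$

Its minimum value is denoted by $f^*$. As in their Algorithm 1, each stochastic gradient $\widetilde\nabla f(x)=\nabla\ell(x,\xi)$ uses a fresh sample from $\mathcal P$. The samples, the selections of nodes and the random seeds of the quantizer are mutually independent.

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For every fixed $c$,

$$
\mathbb E\|X-c\|^2=\|\mathbb EX-c\|^2+\operatorname{Var}X. \tag{1}
$$

## 3 The FedPAQ Method

The method starts at a fixed $x_0$ and runs $K$ rounds, for a total of $T=K\tau$ iterations. Round $k$ has three components.

**Partial node participation.** The server draws a uniformly random set $\mathcal S_k$ of $r$ nodes and sends them $x_k$.

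**Periodic averaging.** Before reporting back, node $i$ sets $x^{(i)}_{k,0}=x_k$ and computes

$$
x^{(i)}_{k,t+1}=x^{(i)}_{k,t}-\eta_k\widetilde\nabla f\big(x^{(i)}_{k,t}\big),\qquad t=0,\dots,\tau-1 .
$$

**Quantized message-passing.** The nodes upload their displacements through a random quantizer $Q$, and the server sets

$$
x_{k+1}=x_k+\frac1r\sum_{i\in\mathcal S_k}Q\big(x^{(i)}_{k,\tau}-x_k\big).
$$

As in the original analysis, we also define local runs for the idle nodes and write $\bar x_{k,t}=\frac1n\sum_{i=1}^n x^{(i)}_{k,t}$.

## 4 Convergence Analysis

This section states the two guarantees, which are proved in the supplementary materials. The assumptions are those of the original paper.

**Assumption 1.** For some $q\ge0$ and all $x$, $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** For all $x$, $\mathbb E\,\widetilde\nabla f(x)=\nabla f(x)$ and $\mathbb E\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2$.

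To compare with the original statements, put $\theta=\frac{n-r}{r(n-1)}$, with $\theta=0$ if $r=n$, and $B_2=\frac qn+4(1+q)\theta$. Since $\theta\ge\frac{n-r}{rn}$,

$$
\frac1n+\theta\ge\frac1r,\qquad B_2\ge\frac qr. \tag{2}
$$

### 4.1 Strongly convex setting

**Assumption 4.** For some $\mu>0$ and all $x,y$, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$.

Let $x^*$ be the minimizer of $f$, and set $\kappa=L/\mu\ge1$ and $\delta_k=\mathbb E\|x_k-x^*\|^2$.

**Theorem 1 (Strongly convex loss).** *Let Assumptions 1–4 hold and let $\eta_k=\frac{4}{\mu(k\tau+1)}$. Let $k_0$ be any integer with*

$$
k_0\ge8,\qquad k_0\tau+1\ge4\kappa\Big(1+\frac{2q\tau}{r}\Big). \tag{3}
$$

*Then for every $k\ge k_0$,*

$$
\delta_k\le\frac{(k_0\tau+1)^2}{(k\tau+1)^2}\,\delta_{k_0}
+\frac{16(1+q)\sigma^2}{\mu^2r\,(k\tau+1)}
+\frac{64L\sigma^2(\tau-1)}{\mu^3(k\tau+1)^2}. \tag{4}
$$

*The same bound holds conditionally on $x_{k_0}$.*

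**Remark 1.** Theorem 1 of Reisizadeh et al. (2020) sets $B_1=2L^2B_2$ and requires

$$
k_0\ge4\max\Big\{\frac L\mu,\ 4\Big(\frac{B_1}{\mu^2}+1\Big),\ \frac1\tau,\ \frac{4n}{\mu^2\tau}\Big\}. \tag{5}
$$

Its bound is the first term of (4) plus

$$
C_1\frac{\tau}{k\tau+1}+C_2\frac{(\tau-1)^2}{k\tau+1}+C_3\frac{\tau-1}{(k\tau+1)^2},
$$

where

$$
C_1=\frac{16\sigma^2}{\mu^2}\Big(\frac{1+2q}{n}+8(1+q)\theta\Big),\qquad
C_2=\frac{16eL^2\sigma^2}{\mu^2n},
$$

$$
C_3=\frac{256eL^2\sigma^2}{\mu^4}\Big(1+\frac{2q}{n}+8(1+q)\theta\Big).
$$

Section A.3 checks that (5) implies (3). By (2), $C_1\ge16(1+q)\sigma^2/(\mu^2r)$. Since $L\ge\mu$, also $C_3\ge64L\sigma^2/\mu^3$. The original theorem therefore follows from ours. In addition, (4) saves a factor $\tau$ in the $C_1$ term and has no $C_2$ term.

### 4.2 Non-convex setting

**Theorem 2 (Non-convex loss).** *Let Assumptions 1–3 hold and let $\eta_k=\frac1{L\sqrt T}$. If*

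$$
8\tau\Big(1+\frac qr\Big)\le\sqrt T, \tag{6}
$$

*then*

$$
\frac1T\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla f(\bar x_{k,t})\|^2
\le\frac{3L(f(x_0)-f^*)}{2\sqrt T}+\frac{(1+q)\sigma^2}{r\sqrt T}+\frac{5\sigma^2(\tau-1)}{6T}. \tag{7}
$$

**Remark 2.** Theorem 2 of Reisizadeh et al. (2020) requires $T\ge2$ and

$$
8\tau\le\Big(\sqrt{B_2^2+0.8}-B_2\Big)\sqrt T. \tag{8}
$$

It bounds the same average by

$$
\frac{2L(f(x_0)-f^*)}{\sqrt T}+\Big(\frac1n+\theta\Big)\frac{(1+q)\sigma^2}{\sqrt T}+\frac{n+1}{n}\cdot\frac{\sigma^2(\tau-1)}{T}.
$$

Section B.1 checks that (8) implies (6). By (2), each term here is at least the corresponding term of (7), so this theorem also follows from ours.

## 5 Discussions

**Comparison with the original proofs.** The original proof of Theorem 1 compares each local run with an auxiliary gradient descent path. It bounds their distance by an induction over all earlier steps, and then estimates the mean and second moment of the accumulated error. It also computes the variance of sampling without replacement and bounds the update length by the distance to $x^*$. None of these steps is needed here.

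**Comparison with later analyses.** The argument of Stich (2019) and Khaled et al. (2020) tracks the random average $\bar x_{k,t}$. It transfers gradients from the local models to that average through function values and Young's inequality. For Theorem 1, identity (10) below replaces that step, so the proof is more direct even when $q=0$. Quantization adds only an application of (1) and Cauchy–Schwarz. For Theorem 2 we keep the standard descent step on $\bar x_{k,t}$, because the statement concerns that sequence. The saving there comes from reusing Lemma 1.

**Two steps in the original non-convex proof.** That proof treats the summed noise of a run as orthogonal to its summed gradients, which fails in general. For $f(x)=Lx^2/2$, $x_k=0$, $\tau=2$ and additive noise of variance $\sigma^2$, their expected product is $-L\eta_k\sigma^2$. Its last display also drops a factor $4$ from the sampling term. Our proof uses neither step, and confirms that the theorem holds with its printed constants.

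## 6 Conclusion

Both convergence guarantees of FedPAQ follow from one lemma on the mean and variance of a round, together with a descent inequality for each class of losses. Like the original theorems, the argument concerns identically distributed nodes.

## References

- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022. arXiv:2111.03741.
- F. Haddadpour, M. M. Kamani, A. Mokhtari and M. Mahdavi. Federated learning with compression: Unified analysis and sharp guarantees. AISTATS, 2021. arXiv:2007.01154.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus and M. Zaheer. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- A. Khaled, K. Mishchenko and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS, 2020. arXiv:1909.04746.
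- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie and R. Pedarsani. FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization. AISTATS, 2020. arXiv:1909.13014.
- S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019. arXiv:1805.09767.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu and T. Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.
- J. Wang and G. Joshi. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.
- B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro. Is local SGD better than minibatch SGD? ICML, 2020. arXiv:2002.07839.
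- Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR 14, 2013.
- M. Zinkevich, M. Weimer, A. Smola and L. Li. Parallelized stochastic gradient descent. NIPS, 2010.

---

# Supplementary Materials

We use two standard inequalities (Nesterov, 2004, Lemma 1.2.3 and Theorem 2.1.5). Under Assumption 2, the *smoothness inequality* is

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
$$

If $f$ is also convex, *cocoercivity* is

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2 .
$$

By Assumptions 1–3 and induction, all iterates have finite second moments.

## A Proof of Theorem 1

**Notation for one round.** When studying round $k$, we condition on the earlier rounds, so $x_k$ is fixed. Write $\eta=\eta_k$, let $y_t=x^{(1)}_{k,t}$ be one local run, and define

$$
m_t=\mathbb E\,y_t,\qquad g_t=\mathbb E\,\nabla f(y_t),\qquad v_t=\operatorname{Var}y_t .
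$$

Then $m_0=x_k$, $v_0=0$ and $m_{t+1}=m_t-\eta g_t$. Sums over $t$ run from $0$ to $\tau-1$.

**Lemma 1.** *Let Assumptions 1–3 hold.*

*(a) If $G(y)=y-\eta\nabla f(y)$ is $\rho$-Lipschitz with $\rho\ge1$, then $v_t\le\rho^{2t}\,t\eta^2\sigma^2$ for $0\le t\le\tau$.*

*(b) The next server model satisfies*

$$
\mathbb E\,x_{k+1}=m_\tau,\qquad
\operatorname{Var}x_{k+1}\le\frac{1+q}{r}\,v_\tau+\frac{q\tau\eta^2}{r}\sum_t\|g_t\|^2 .
$$

**Lemma 2.** *Let Assumptions 1–4 hold. If $\mu\eta\tau\le\frac12$ and $L\eta(1+2q\tau/r)\le1$, then*

$$
\mathbb E\|x_{k+1}-x^*\|^2\le(1-\mu\eta)^\tau\|x_k-x^*\|^2+\frac{1+q}{r}\,\tau\eta^2\sigma^2+L\tau(\tau-1)\eta^3\sigma^2 .
$$

The lemmas are proved in Sections A.1 and A.2. We first deduce the theorem.

Fix $k\ge k_0$ and put $s=k+1/\tau$, so that $s\ge8$ and $\mu\eta\tau=4/s$. By (3), Lemma 2 applies. Moreover,

$$
(1-\mu\eta)^\tau\le e^{-4/s}\le1-\frac4s+\frac8{s^2}\le1-\frac3s .
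$$

Taking full expectations gives

$$
\delta_{k+1}\le\Big(1-\frac3s\Big)\delta_k+\frac a{s^2}+\frac b{s^3},
\qquad a=\frac{16(1+q)\sigma^2}{\mu^2r\tau},\quad b=\frac{64L\sigma^2(\tau-1)}{\mu^3\tau^2}. \tag{9}
$$

The claim (4) reads $\delta_k\le U(s)$, where

$$
U(s)=\frac as+\frac{b+(k_0+1/\tau)^2\delta_{k_0}}{s^2}.
$$

It holds at $k=k_0$. Note that $a/s^2+b/s^3\le U(s)/s$ and that $s^2U(s)$ is nondecreasing. So if the claim holds at $k$, then (9) gives

$$
\delta_{k+1}\le\Big(1-\frac2s\Big)U(s)\le\frac{s^2}{(s+1)^2}\,U(s)\le U(s+1).
$$

This proves (4). The argument is unchanged if all expectations are conditioned on $x_{k_0}$. ∎

### A.1 Proof of Lemma 1

(a) Given $y_t$, the vector $y_{t+1}$ has mean $G(y_t)$ and variance at most $\eta^2\sigma^2$. The law of total variance and (1) give

$$
v_{t+1}\le\operatorname{Var}G(y_t)+\eta^2\sigma^2\le\mathbb E\|G(y_t)-G(m_t)\|^2+\eta^2\sigma^2\le\rho^2v_t+\eta^2\sigma^2 .
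$$

Iterating from $v_0=0$ proves the claim.

(b) For every value of $\mathcal S_k$, the increment $x_{k+1}-x_k$ is the average of $r$ independent copies of $Z=Q(y_\tau-x_k)$. Its mean is therefore $\mathbb EZ=m_\tau-x_k$ and its variance is $\frac1r\operatorname{Var}Z$. By the law of total variance, Assumption 1 and (1),

$$
\operatorname{Var}Z\le v_\tau+q\,\mathbb E\|y_\tau-x_k\|^2=(1+q)v_\tau+q\|m_\tau-x_k\|^2 .
$$

Finally, $\|m_\tau-x_k\|^2=\eta^2\|\sum_tg_t\|^2\le\tau\eta^2\sum_t\|g_t\|^2$. ∎

### A.2 Proof of Lemma 2

Since $\eta\le1/L$, cocoercivity gives

$$
\|G(x)-G(y)\|^2\le\|x-y\|^2-\eta\Big(\frac2L-\eta\Big)\|\nabla f(x)-\nabla f(y)\|^2\le\|x-y\|^2 .
$$

Hence $v_t\le t\eta^2\sigma^2$ by Lemma 1(a).

We now follow the mean. Because $\mathbb E(y_t-m_t)=0$,

$$
\langle g_t,m_t-x^*\rangle=\mathbb E\langle\nabla f(y_t),y_t-x^*\rangle-\mathbb E\langle\nabla f(y_t)-\nabla f(m_t),y_t-m_t\rangle. \tag{10}
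$$

The second expectation is at most $Lv_t$. For the first, average Assumption 4 and cocoercivity at the pair $(y_t,x^*)$ and apply Jensen's inequality. This bounds it below by $\frac\mu2\|m_t-x^*\|^2+\frac1{2L}\|g_t\|^2$. Expanding $\|m_t-\eta g_t-x^*\|^2$, we obtain

$$
\|m_{t+1}-x^*\|^2\le(1-\mu\eta)\|m_t-x^*\|^2-\eta\Big(\frac1L-\eta\Big)\|g_t\|^2+2Lt\eta^3\sigma^2 .
$$

By hypothesis, $\frac1L-\eta\ge2q\tau\eta/r$. When we unroll the recursion, every weight $(1-\mu\eta)^j$ lies between $1-\mu\eta\tau\ge\frac12$ and $1$. Therefore

$$
\|m_\tau-x^*\|^2\le(1-\mu\eta)^\tau\|x_k-x^*\|^2-\frac{q\tau\eta^2}{r}\sum_t\|g_t\|^2+L\tau(\tau-1)\eta^3\sigma^2 .
$$

Add the variance bound of Lemma 1(b). By (1), the left side becomes $\mathbb E\|x_{k+1}-x^*\|^2$. On the right, the two sums cancel, and $v_\tau\le\tau\eta^2\sigma^2$ gives the claim. ∎

### A.3 Discussion on stepsize $\eta_k$

We check that (5) implies (3). By (2), condition (5) gives $k_0\ge16$, $k_0\ge4\kappa$ and $k_0\ge32\kappa^2q/r$. Averaging the last two with weights $1-\frac1{4\kappa}$ and $\frac1{4\kappa}$ yields $k_0\ge4\kappa-1+8\kappa q/r$. Since $\tau\ge1$, it follows that $k_0\tau+1\ge4\kappa+8\kappa q\tau/r$.

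## B Proof of Theorem 2

Condition (6) says that $L\eta\tau(1+q/r)\le\frac18$. The map $G$ is $(1+L\eta)$-Lipschitz, and $(1+L\eta)^{2\tau}\le e^{1/4}<\frac43$. Lemma 1(a) thus gives $v_t\le\frac43t\eta^2\sigma^2$.

Fix a round as in Section A, and write

$$
\bar x_t=\bar x_{k,t},\qquad u_t=\nabla f(\bar x_t),\qquad h_t=\frac1n\sum_{i=1}^n\nabla f\big(x^{(i)}_{k,t}\big).
$$

Note that $\mathbb Eh_t=g_t$. Given the local runs up to step $t$, the increment $\bar x_{t+1}-\bar x_t$ has mean $-\eta h_t$ and variance at most $\eta^2\sigma^2/n$. By the smoothness inequality,

$$
\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\eta\,\mathbb E\langle u_t,h_t\rangle+\frac{L\eta^2}{2}\Big(\mathbb E\|h_t\|^2+\frac{\sigma^2}{n}\Big). \tag{11}
$$

Given all $n$ complete runs, $x_{k+1}$ has mean $\bar x_\tau$, because $Q$ is unbiased and each node is selected with probability $r/n$. Since $\operatorname{Var}\bar x_\tau=v_\tau/n$, the law of total variance gives $\mathbb E\|x_{k+1}-\bar x_\tau\|^2=\operatorname{Var}x_{k+1}-v_\tau/n$. By the smoothness inequality and Lemma 1(b),

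$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(\bar x_\tau)+\frac L2\Big(\frac{1+q}{r}-\frac1n\Big)v_\tau+\frac{Lq\tau\eta^2}{2r}\sum_t\mathbb E\|h_t\|^2. \tag{12}
$$

Sum (11) over $t$ and add (12). The coefficient of $v_\tau$ is nonnegative, so we may insert $v_\tau\le\frac43\tau\eta^2\sigma^2$. The terms containing $1/n$ then have a nonpositive sum. Using also $L\eta(1+q\tau/r)\le\frac13$, we get

$$
\mathbb Ef(x_{k+1})\le f(x_k)-\frac\eta2\sum_t\mathbb E\Big[2\langle u_t,h_t\rangle-\frac13\|h_t\|^2\Big]+\frac{2(1+q)}{3r}L\tau\eta^2\sigma^2. \tag{13}
$$

To bound the bracket from below, drop the last square in the identity

$$
2\langle u,h\rangle-\tfrac13\|h\|^2=\tfrac43\|u\|^2-\tfrac53\|u-h\|^2+\tfrac13\|u-2h\|^2 .
$$

By Jensen's inequality and Assumption 2,

$$
\mathbb E\|u_t-h_t\|^2\le\frac{L^2}{n}\sum_{i=1}^n\mathbb E\big\|x^{(i)}_{k,t}-\bar x_t\big\|^2=L^2\Big(1-\frac1n\Big)v_t\le\frac43L^2t\eta^2\sigma^2 .
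$$

Substituting into (13) gives

$$
\frac{2\eta}{3}\sum_t\mathbb E\|u_t\|^2\le f(x_k)-\mathbb Ef(x_{k+1})+\frac{2(1+q)}{3r}L\tau\eta^2\sigma^2+\frac59L^2\tau(\tau-1)\eta^3\sigma^2 .
$$

Take full expectations, sum over $k$, use $f(x_K)\ge f^*$ and divide by $2\eta T/3$. With $\eta=1/(L\sqrt T)$, this is (7). ∎

### B.1 Discussion on stepsize $\eta$

Condition (8) implies (6) because, by (2),

$$
\sqrt{B_2^2+0.8}-B_2=\frac{0.8}{\sqrt{B_2^2+0.8}+B_2}\le\frac{0.8}{0.8+B_2}\le\frac1{1+B_2}\le\frac1{1+q/r}.
$$
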